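# Improving the Uniform Input Allocation by a Constant Factor Is PSPACE-Hard in Finite-Range Qubit Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The volumetric controllability allocation score (V-CAS) distributes input intensity among $m$ local controls of a quantum system by maximizing the determinant of an $r\times r$ output Gramian. Yaegashi, Sato and Ohki gave a uniqueness condition for this score and a matrix-product-state algorithm with an error bound for the Gramians. We study how far such guarantees can be extended to the allocation itself.

Measured by the $r$-th root of the determinant, the uniform allocation always attains a fraction $1/m$ of the optimum. We consider $n$-qubit chains with a fixed, sufficiently large interaction range, initial state $|0\cdots0\rangle$, and $Z_j$ as both control and observable at every site. At every fixed rational terminal time, exceeding the fraction $(en^2)^{1/n}/n=(1+o(1))/n$ is PSPACE-hard under Turing reductions. In the hard instances the nominal trajectory has bond dimension at most three and one site carries weight $1-1/n$, yet naming any other site with certainty is PSPACE-hard. The fraction $1/m$ is also hard to improve by a constant factor under the uniqueness condition.

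The hard instances are engineered and very ill-conditioned, and we quantify the role of conditioning. Suppose that a lower bound on the smallest eigenvalue of the total Gramian is supplied. Near-optimal allocation at fixed time is then in polynomial time, equivalent to #P, or equivalent to PSPACE, according as this bound is inverse-polynomial, exponentially small, or doubly exponentially small.

## 1. Introduction

A many-body experiment has a limited control budget, so one must decide where to spend it. Controllability scores make this decision by maximizing the volume of a reachable set over a simplex of input weights [2, 3], in close analogy with D-optimal experimental design [4]. Yaegashi, Sato and Ohki [1] carried this construction over to Schrödinger dynamics. They gave a drift-independent sufficient condition for uniqueness of the V-CAS at almost every terminal time. They also evaluated the Gramians with matrix product states (MPS) and time-evolving block decimation (TEBD), and bounded the resulting Gramian error.

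The natural next step is a guarantee for the computed allocation, and there are reasons to expect one. The optimization is convex, unlike discrete actuator selection, which is NP-hard [5]. Small relative errors in the Gramians have little effect on the objective [3]. Moreover, one-dimensional dynamics at a fixed time can be simulated in polynomial time [6, 7], even with subpolynomial dependence on the inverse error [8].

The closest hardness results for one-dimensional dynamics use long times. Estimating a local susceptibility is BQP-complete when the time grows with the source–detector distance [9]. Infinite-time averages are PSPACE-complete for finite chains [10] and undecidable for infinite ones [11]. High precision is another known source of PSPACE-hardness, for example in ground-energy estimation [12]. To our knowledge, no complexity lower bound was known for a controllability allocation score.

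We show that the V-CAS is hard at arbitrarily short times, with almost no entanglement, and at very coarse accuracy. The cause is its invariance under rescaling of the outputs. An output influences the score however weakly it responds, so the score can depend on a Taylor coefficient of exponentially high order.

Our contributions concern qubit chains of fixed but sufficiently large interaction range.

- We construct chains whose score can be evaluated exactly and concentrates on a site chosen by an arbitrary linear-space computation (Theorem 1). One version has the initial state, controls and observables of the spin benchmarks in [1]. Another satisfies the uniqueness condition of [1].
- We prove that improving the guarantee of the uniform allocation by any constant factor is PSPACE-hard (Theorem 2). Unless P = PSPACE, the starting point of the optimizer in [1] therefore has an asymptotically optimal worst-case guarantee among deterministic polynomial-time algorithms. We also obtain an unconditional memory lower bound and an undecidable thermodynamic limit (Corollary 1).
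- We classify the complexity of near-optimal allocation by a promised lower bound on the total Gramian (Theorem 3).

Section 2 defines the problem, and Section 3 constructs the chains. Section 4 derives the lower bounds, Section 5 treats conditioning, and Section 6 concludes. Auxiliary proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$. The Pauli operators on qubit $j$ are $X_j,Y_j,Z_j$. Inner products are antilinear in the first argument, and $\succeq$ is the positive-semidefinite order. Hardness always refers to deterministic polynomial-time Turing reductions that succeed for every valid sequence of oracle answers.

## 2. Preliminaries

This section specifies the instances and the measure of approximation.

### 2.1 Qubit Chains and Output Gramians

A *chain of range* $\rho$ consists of $n$ qubits in the initial state $|0^n\rangle$ and the following Hermitian operators:

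- a drift $H_0=\sum_{i=1}^nh_i$, where $h_i$ acts only on qubits among $i,\dots,i+\rho-1$;
- single-qubit controls $H_1,\dots,H_m$, with $m\le n$;
- observables $O_1,\dots,O_r$, with $r\le n$, each acting on at most $\rho$ consecutive qubits.

The operators $h_i$, $H_j$ ($j\geq1$) and $O_\ell$ have norm at most one and entries in $\mathbb Q[\mathrm i]$. Such chains belong to the class for which the MPS algorithm of [1] is formulated.

Let $\psi(t)=e^{-\mathrm iH_0t}|0^n\rangle$ be the nominal trajectory. The output sensitivities and Gramian contributions of [1] are

$$
[y_j(T,t)]_\ell=2\operatorname{Im}\big\langle O_\ell\psi(T),\,e^{-\mathrm iH_0(T-t)}H_j\psi(t)\big\rangle,
\qquad
W_j=\int_0^Ty_j(T,t)\,y_j(T,t)^\top\,\mathrm dt. \tag{1}
$$

For $p$ in the probability simplex $\Delta\subset\mathbb R^m$, put $W(p)=\sum_jp_jW_j$. The chain is *feasible* at $T$ if $W_{\rm tot}=\sum_jW_j$ is positive definite. A V-CAS is then a maximizer $\hat p$ of $\det W(p)$ on $\Delta$.

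The *initial-response condition* of [1] requires the matrices $q_jq_j^\top$, where $q_j=y_j(0,0)$, to be affinely independent. It implies uniqueness of $\hat p$ for almost every feasible $T$.

### 2.2 Efficiency of an Allocation

For a feasible chain, we use the D-efficiency from experimental design,

$$
\operatorname{eff}(p)=\left(\frac{\det W(p)}{\det W(\hat p)}\right)^{1/r}.
$$

Thus $p$ needs $1/\operatorname{eff}(p)$ times the energy budget of $\hat p$ to reach a set of the same volume.

**Proposition 1.** *For every feasible chain, the uniform allocation has efficiency at least $1/m$.*

*Proof.* Its Gramian is $W_{\rm tot}/m\succeq W(\hat p)/m$. ∎

## 3. Chains with a Programmable Score

We encode a Turing machine in the drift, following Feynman [13]. The machine need not be reversible. As in symmetric computation [14], we use only the connected components of its configuration graph. The new step is to make the excitations created by the controls and observables into configurations at prescribed distances from one another.

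### 3.1 A Machine Connecting Local Excitations

Our machines are deterministic and have $L$ cells. Each cell holds a read-only letter and a work symbol from an alphabet $\Gamma$, and the two end cells are flagged. In one step, the head rewrites its work symbol, changes its state in a set $Q$, and moves by at most one cell.

The set $Q$ contains distinguished states $s_1,\dots,s_k$, and we put $n=kL$. For $\ell=(c-1)k+a$ with $c\in[L]$ and $a\in[k]$, let $v_\ell$ be the configuration with blank work tape and the head in cell $c$ in state $s_a$.

A *routing rule* is an algorithm that receives a word $x$ of length $L$ over a fixed alphabet, an integer $n$, and $\ell\in[n]$. It uses space $O(L+\log n)$. It returns either "stop" or a pair consisting of an index $\ell'\in[n]$ and a parity.

**Proposition 2 (Routing).** *For every routing rule and every sufficiently large odd $k$, there is a machine with $|\Gamma|(1+|Q|)\le2^{k-1}$ that behaves as follows for all large $L$, with $x$ on its read-only tape.*

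1. *If the rule returns $\ell'$ and a parity, the machine passes from $v_\ell$ to $v_{\ell'}$ in a positive number of steps of that parity.*
2. *If the rule returns "stop", the machine passes from $v_\ell$ to a halting configuration that determines $\ell$.*

The proof is in Appendix A.1.

### 3.2 The Hamiltonian of the Machine

Give each cell the orthonormal basis $\Gamma\cup(Q\times\Gamma)$, padded with unused symbols when a larger dimension is needed. Configurations are the basis vectors with exactly one head and no unused symbol. Let $\Omega$ be the all-blank vector with no head.

Assign to the bond $(c,c+1)$ the steps that cross it and the steps that stay in cell $c$. Steps that stay in cell $L$ are assigned to the last bond. Let $F_c$ be the sum of the two-cell operators $|\text{new}\rangle\langle\text{old}|$ over the steps assigned to this bond. Then $\sum_cF_c$ maps a configuration to its successor, or to zero if it has none. Define

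$$
A=\omega\sum_{c=1}^{L-1}(F_c+F_c^\dagger).
$$

A configuration has at most one successor and at most $3|Q||\Gamma|$ predecessors. Fix a constant $\kappa\ge1+3|Q||\Gamma|$ that also bounds every $\|F_c+F_c^\dagger\|$, and take a rational $\omega$ with $0<\omega\le1/(4\kappa)$.

We have $A\Omega=0$. The span of the configurations is invariant under $A$, and $\|A\|\le1/4$ on it. Functions of $A$ have no matrix elements between different components of the configuration graph.

**Proposition 3 (Propagation on a tree).** *The component of a halting configuration is a tree. Let $v,v'$ lie in this tree at distance $d$, and put $a(s)=\langle v,\sin(As)v'\rangle$. If $d$ is even, then $a\equiv0$. If $d$ is odd, then $a$ vanishes to order exactly $d$ at zero, $|a^{(d)}(0)|=\omega^d$, and*

$$
\frac12\,\frac{(\omega s)^d}{d!}\le|a(s)|\le\frac32\,\frac{(\omega s)^d}{d!},\qquad 0\le s\le1. \tag{2}
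$$

The proof is in Appendix A.2.

### 3.3 Exact Evaluation of the Score

A *selector* is a function $b(w,n)\in[n]$ of a binary word $w$ and a positive integer $n$, computable in space $O(|w|+\log n)$.

**Theorem 1 (Programmable score).** *For every selector there are an odd integer $k$, a rational $\omega>0$, and a polynomial-time algorithm with the following property. From any sufficiently long word $w$, the algorithm constructs the following chains of range $2k$ on $n=k|w|$ qubits. Write $b=b(w,n)$.*

**(a)** *A chain with $H_j=O_j=Z_j$ for all $j\in[n]$, whose nominal trajectory has bond dimension at most three. Whenever $T>0$ and $\sin\omega T\ne0$, it is feasible, every V-CAS has $\hat p_b=1-1/n$, and*

$$
\operatorname{eff}(p)\le(en)^{1/n}\,p_b^{\,1-1/n}\qquad(p\in\Delta). \tag{3}
$$

*The V-CAS is unique for $0<T\le1$.*

**(b)** *Given also $m$ with $b\le m<n$, a chain with controls $X_1,\dots,X_m$ and observables $Y_1,\dots,Y_m,X_{m+1},\dots,X_n$. Its initial state is stationary, and it satisfies the initial-response condition. For every $T>0$, it is feasible and its unique V-CAS has $\hat p_b=1-(m-1)/n$ and $\hat p_j=1/n$ for $j\ne b$. Moreover,*

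$$
\operatorname{eff}(p)\le(en)^{(m-1)/n}\,p_b^{\,1-(m-1)/n}\qquad(p\in\Delta). \tag{4}
$$

*For each fixed rational $T>0$, both chains satisfy $\lambda_{\min}(W_{\rm tot})\ge2^{-O(n2^n)}$.*

*Proof of (a).* Put $L=|w|$, write $w$ on the read-only tape, and group the qubits into $L$ cells of $k\ge3$ qubits.

*Step 1: the routing rule.* List the sites as $\ell_0,\dots,\ell_{n-1}$. Here $\ell_0=b$, the site $\ell_1$ is the first other site in the cell of $b$, and the rest are in increasing order. Route

$$
\ell_0\mapsto\text{stop},\qquad \ell_1\mapsto(\ell_0,\text{odd}),\qquad \ell_i\mapsto(\ell_{i-1},\text{even})\quad(i\ge2).
$$

The rule recomputes $b$ whenever it is called, so writing down $A$ does not require knowing $b$. All the $v_\ell$ lie on one directed path in a tree. The distances $d_1<\dots<d_{n-1}$ from $v_{\ell_1},\dots,v_{\ell_{n-1}}$ to $v_b$ are odd. All other distances among the $v_\ell$ are even.

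*Step 2: the encoding.* The controls $Z_j$ fix $|0^n\rangle$, so they cannot create a head at time zero. We add a rotating two-level factor that lets them do so at later times.

Let $u$ be the normalized uniform superposition of the odd-parity strings of one cell. For $S\subseteq[k]$, put $Z_S=\prod_{a\in S}Z_a$. We have $\langle u,Z_Su\rangle=0$ unless $S=\varnothing$ or $S=[k]$. As $k$ is odd, the $2^{k-1}$ vectors $Z_Su$ with $|S|<k/2$ form an orthonormal basis of the odd-parity subspace. Their entries are rational.

Pad the machine's cell space to dimension $2^{k-1}$, and identify the $k$ qubits with $\mathbb C^2\otimes\mathbb C^{2^{k-1}}$. Basis vectors with first factor $|0\rangle$ correspond to the even-parity strings. Those with first factor $|1\rangle$ correspond to the vectors $Z_Su$. Choose the correspondence so that

$$
|0\rangle\otimes|\text{blank}\rangle=|0^k\rangle,\qquad
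|1\rangle\otimes|\text{blank}\rangle=u,\qquad
|1\rangle\otimes|s_a,\text{blank}\rangle=Z_au.
$$

Let $\tau_c$ be the Pauli $X$ operator on the first factor of cell $c$, and let $P_c^0,P_c^1$ be the projectors onto its two basis states. For a site $\ell$ in cell $c$ and any $\zeta\in(\mathbb C^2)^{\otimes L}$,

$$
Z_\ell(\zeta\otimes\Omega)=P_c^0\zeta\otimes\Omega+P_c^1\zeta\otimes v_\ell. \tag{5}
$$

Take $H_0=\omega\sum_c\tau_c+A$, with $A$ acting on the second factors. This is a sum of rational two-cell terms of norm at most $1/4+2\omega\le1$. The nominal trajectory is

$$
\psi(t)=\big(\cos\omega t\,|0^k\rangle-\mathrm i\sin\omega t\;u\big)^{\otimes L}.
$$

Since $u$ has Schmidt rank two across each cut inside a cell, the bond dimension is at most three.

*Step 3: the sensitivities.* Put $s=T-t$. By (5),

$$
\langle Z_\ell\psi(T),e^{-\mathrm iH_0s}Z_j\psi(t)\rangle=\gamma^0_{\ell j}+\gamma^1_{\ell j}\,\langle v_\ell,e^{-\mathrm iAs}v_j\rangle,
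$$

where

$$
\gamma^1_{\ell j}=
\begin{cases}
\sin\omega T\,\sin\omega t\,\cos\omega s,&\ell,j\text{ in the same cell},\\
\sin^2\omega T\,\sin^2\omega t,&\text{otherwise}.
\end{cases}
$$

The coefficient $\gamma^0_{\ell j}$ is obtained by replacing each sine by a cosine. Both coefficients and the matrix $A$ are real, so

$$
[y_j(T,t)]_\ell=-2\gamma^1_{\ell j}\,\langle v_\ell,\sin(As)v_j\rangle. \tag{6}
$$

By Proposition 3, this vanishes identically unless exactly one of $\ell,j$ equals $b$. If the other index is $\ell_i$, it vanishes to order exactly $d_i$ at $s=0$, because $\sin\omega T\neq0$.

*Step 4: the optimization.* Functions with distinct orders of vanishing are linearly independent. Hence $W_b$ is positive definite on the $n-1$ coordinates other than $b$, and its $b$-th row is zero. For $j\ne b$, the only nonzero entry of $W_j$ is a number $\alpha_j>0$ in position $(b,b)$. Thus, for some $C>0$,

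$$
\det W(p)=C\,p_b^{\,n-1}\sum_{j\ne b}\alpha_jp_j.
$$

The maximizers have $p_b=1-1/n$ and put the remaining weight on indices with the largest $\alpha_j$. The maximum is at least $C\max_j\alpha_j/(en)$, which gives (3).

Finally, let $T\le1$. Since $\cos\omega s\ge\sin\omega T\sin\omega t\geq0$, we have $0\le\gamma^1_{bj}\le\gamma^1_{b\ell_1}$. For $i\ge2$ we have $d_i\ge d_1+2$, so (2) and (6) give

$$
|[y_{\ell_i}]_b|\le3\omega^2\,|[y_{\ell_1}]_b|.
$$

As $3\omega^2<1$, the number $\alpha_{\ell_1}$ is strictly the largest, and the maximizer is unique.

*Proof of (b).* Write $m$ in binary on a second read-only track, and route

$$
\ell\mapsto\text{stop}\quad(\ell\le m),\qquad m+1\mapsto(b,\text{odd}),\qquad \ell\mapsto(\ell-1,\text{even})\quad(\ell>m+1).
$$

We choose $k$ large enough and $\omega$ small enough for both routing rules. Pad the cell space to dimension $2^k$. Identify its basis with the bit strings so that $\Omega=|0^n\rangle$ and $v_\ell=X_\ell\Omega$. Take $H_0=A$. The initial state is stationary, and (1) becomes

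$$
[y_j(T,t)]_\ell=
\begin{cases}
-2\langle v_\ell,\cos(As)v_j\rangle,&\ell\le m,\\
-2\langle v_\ell,\sin(As)v_j\rangle,&\ell>m.
\end{cases} \tag{7}
$$

In particular, $q_j$ is $-2$ times the $j$-th unit vector, so the initial-response condition holds.

The configurations $v_1,\dots,v_m$ lie in different trees. A control $j\ne b$ therefore affects only output $j$. Control $b$ affects the outputs $b,m+1,\dots,n$, with distinct orders of vanishing. Hence, for some $C>0$,

$$
\det W(p)=C\,p_b^{\,n-m+1}\prod_{j\ne b}p_j.
$$

The weighted arithmetic–geometric mean inequality gives the stated unique maximizer. Since $\hat p_b^{\,n-m+1}\ge e^{-(m-1)}$, we obtain (4).

The eigenvalue bound is proved in Appendix A.3. ∎

## 4. Lower Bounds for Input Allocation

By (3) and (4), an allocation that improves on Proposition 1 by a constant factor gives site $b$ more than the average weight, once $n$ is large. This need not identify $b$, but it identifies one site different from $b$. We now show that even this information is hard to obtain.

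### 4.1 Excluding One Value

There are $n$ candidate sites, and each question must fit into fewer than $n$ bits. We therefore need questions whose length depends only polylogarithmically on the number of possible answers.

**Proposition 4 (Exclusion).** *There is a function $\beta(z,M)\in[M]$, computable in space polynomial in $|z|+\log M$, with the following property. Let $M\ge2$, and suppose that an oracle answers each query $z$ with an arbitrary element of $[M]\setminus\{\beta(z,M)\}$. Then every quantified Boolean formula $\Phi$ can be decided deterministically in time polynomial in $|\Phi|+M$, with queries of length polynomial in $|\Phi|+\log M$.*

The proof is in Appendix B. It combines the arithmetization of Shamir and Shen [15] with the list argument of Cai and Hemachandra [16]. Turning exclusions into a short list is an idea from the study of membership comparability [17].

### 4.2 Optimality of the Uniform Allocation

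**Theorem 2 (Approximation threshold).** *There is a constant $\rho$ such that, for every fixed rational $T>0$, each of the following tasks is PSPACE-hard for feasible chains of range $\rho$.*

1. *Given a chain with $n\ge3$ and $H_j=O_j=Z_j$ for all $j\in[n]$, find $p$ with*
$$
\operatorname{eff}(p)>\frac{(en^2)^{1/n}}{n}=\frac1n\left(1+O\!\left(\frac{\log n}{n}\right)\right).
$$
2. *Given such a chain and the promise that some site has weight $1-1/n$ in every V-CAS, name any other site.*
3. *For fixed $m\ge2$ and $0<\delta<1$, given a chain with $m$ controls that satisfies the initial-response condition, find $p$ with $\operatorname{eff}(p)\ge(1+\delta)/m$.*

*Tasks 1 and 2 remain hard when the nominal trajectory has bond dimension at most three. Task 3 remains hard when the initial state is stationary.*

*Proof.* Define a selector as follows. If $w$ is a padded encoding of $(z,M)$, if $M\le n$, and if the computation of $\beta(z,M)$ fits in space $|w|$, put $b(w,n)=\beta(z,M)$. Otherwise put $b(w,n)=1$. Apply Theorem 1 and set $\rho=2k$. Since $\omega T$ is a nonzero rational number, $\sin\omega T\ne0$.

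For tasks 1 and 2, apply Proposition 4 with $M=n=kL$. The query length and the space needed for $\beta$ are polynomial in $|\Phi|+\log(kL)$. We can therefore choose $L$ polynomial in $|\Phi|$ so that every encoded query and its computation fit in length $L$. For each query, construct chain (a), whose dominant site is $b=\beta(z,M)$.

A solution of task 2 is a valid oracle answer. A solution $p$ of task 1 has $p_b>1/n$ by (3), so an index minimizing $p_j$ is a valid oracle answer. In either case we decide $\Phi$ in polynomial time.

For task 3, use chain (b) with $M=m$. Choose $L$ also so large that $(enm)^{(m-1)/n}<1+\delta$. Then (4) forces $p_b>1/m$, and the same argument applies. ∎

**Remark 1 (Randomized and quantum algorithms).** A random guess usually solves task 2, so randomized algorithms should be judged by expected efficiency. Suppose that a polynomial-time algorithm has expected efficiency at least $(1+\delta)/n$ on the chains of task 1, for a fixed $\delta>0$. By (3) and Jensen's inequality, $\mathbb E\,p_b\ge(1+\delta/2)/n$ for large $n$. The average of polynomially many runs then has $p_b>1/n$, except with exponentially small probability. This gives BPP = PSPACE, or BQP = PSPACE if the algorithm is quantum.

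### 4.3 Unconditional Consequences

In chain (a), each two-cell term depends only on the letters and end flags of its cells. A constant stretch of $w$ therefore gives a drift with period $k$.

**Corollary 1.** *Fix $0<T\le1$, and consider chains of a fixed, sufficiently large range with $H_j=O_j=Z_j$ at every site.*

1. *There is a family, one chain for each large $n=kL$, whose drift is one fixed periodic interaction apart from its two end terms, with the following property. No deterministic algorithm that receives $n$ and uses $o(n)$ bits of memory names a site of V-CAS weight below $1/2$ for all large $n$.*
2. *There is a fixed periodic interaction with the following property. From any Turing machine one can compute modifications of finitely many terms at the ends such that, along $n=kL\to\infty$, the weight $\hat p_1$ tends to $1$ if the machine halts and to $0$ otherwise.*

*Proof.* For the first claim, let $i$ be the exponent of $2$ in $n$. The selector simulates the $i$-th algorithm on input $n$, using at most $|w|$ bits and $2^{|w|}$ steps. It returns the output if this lies in $[n]$, and returns $1$ otherwise. Take $w=0^L$. Since $k$ is odd, each exponent $i$ occurs for infinitely many $n=kL$. If algorithm $i$ halts using $o(n)$ bits, the simulation finishes for all large such $n$. Any site it then names has weight $1-1/n$.

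For the second claim, let $w$ be a self-delimiting description of a machine, padded with zeros. Select site $1$ if a fixed universal machine halts on this description within $|w|$ cells, and site $2$ otherwise. If the machine halts, then $\hat p_1=1-1/n$ for all large $n$. Otherwise $\hat p_1\le1/n$. ∎

**Remark 2 (Time steps in TEBD).** In chain (b), let the routing rule count to $2^L$ before answering. Then each $v_\ell$ with $\ell>m$ is at distance at least $2^L$ from $v_b$. Run Algorithm 1 of [1] with the even–odd splitting of the cell bonds, $N$ time steps, exact arithmetic, and no truncation. In each of the at most $3N$ layers, only the gate containing the head acts, and it moves a configuration by graph distance at most $4^k$. If $3N\cdot4^k<2^{n/k}$, all computed responses of the outputs $\ell>m$ vanish. The discretized problem is then infeasible, although the exact problem is feasible for every $T>0$.

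## 5. Dependence on the Conditioning

The lower bounds rely on very small responses. We next show that this is necessary, unless P = PSPACE, and identify the intermediate regime.

**Assumption 1.** The input includes an integer $B\ge1$ such that $W_{\rm tot}\succeq2^{-B}I$.

**Theorem 3 (Three regimes).** *Fix $\rho$ and a rational $T>0$. Let $S$ be the bit length of a chain of range $\rho$, and let $0<\delta<1$. Under Assumption 1, an allocation with efficiency at least $1-\delta$ can be computed*

1. *in time polynomial in $S$, $1/\delta$ and $2^B$;*
2. *in time polynomial in $S$, $1/\delta$ and $B$, using a #P oracle;*
3. *in space polynomial in $S$, $1/\delta$ and $\log B$.*

*Conversely, let $\rho$ be sufficiently large and fix $\delta<1/2$. Already for $m=2$, the task is #P-hard when $B$ is written in unary and PSPACE-hard when $B$ is written in binary.*

The proof is in Appendix C. Item 1 is a direct consequence of known simulation methods [6, 7] and the relative-error principle of [3]. It is included to locate the boundary of the lower bounds.

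## 6. Concluding Remarks

### 6.1 Summary

For finite-range chains at a fixed time, the Gramians can be computed to inverse-polynomial absolute error in polynomial time. Nevertheless, unless P = PSPACE, no deterministic polynomial-time method improves the worst-case guarantee of the uniform allocation by a constant factor once the range is large enough. Neither a bounded bond dimension of the nominal trajectory nor the initial-response condition removes this obstruction. An inverse-polynomial lower bound on the total Gramian does remove it.

### 6.2 Future Directions

First, our drifts have a large constant range and obey exact selection rules. We have not proved hardness for the nearest-neighbor Ising and hard-core-boson models simulated in [1], and our results do not contradict those experiments. The complexity of the score for these models remains open.

Second, the polynomial-space upper bound uses Assumption 1. It would follow without this assumption from a doubly exponential lower bound on $\lambda_{\min}(W_{\rm tot})$ for all feasible chains. We have proved such a bound only for the chains constructed here.

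## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 2

Starting from $v_\ell$, with $\ell=(c-1)k+a$, the machine marks cell $c$ and writes $a$ and $k$ in binary at the left end. This takes $O(k\log k)$ states.

A program independent of $k$ now computes $n$ and $\ell$ and runs the routing rule. For large $L$ we have $\log n\le L$, so this uses $O(L)$ bits with a constant independent of $k$. By tape compression, it fits in $L$ cells over an alphabet $\Gamma$ independent of $k$.

Suppose that the rule returns $\ell'=(c'-1)k+a'$ and a parity. The machine marks cell $c'$ and reads $a'$ and the parity into its state. It erases the rest of the work tape, moves to the mark, erases it, and enters $s_{a'}$. One further state bit records the parity of the elapsed time, and an optional idle step gives the required parity.

If the rule returns "stop", the machine does the same with $\ell'=\ell$, but enters a halting state $\bar s_a$.

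Altogether $|\Gamma|(1+|Q|)=O(k\log k)$, which is at most $2^{k-1}$ for large $k$. ∎

### A.2 Proof of Proposition 3

By determinism, the component of a halting configuration consists of the configurations whose forward orbit ends there. It has one edge fewer than it has vertices, so it is a tree. On this tree, $A$ is $\omega$ times the adjacency matrix.

Walks from $v'$ to $v$ have length $d+2i$ with $i\ge0$, and exactly one has length $d$. Since the sine series contains only odd powers, all claims except (2) follow.

A walk of length $d+2i$ takes exactly $i$ steps away from $v$, and its steps toward $v$ are forced. There are thus at most $\binom{d+2i}{i}\kappa^i$ such walks. Their contribution to $a(s)$ has modulus at most

$$
\frac{(\omega s)^{d+2i}\kappa^i}{i!\,(d+i)!}\le\frac{(\omega s)^d}{d!}\,\frac{(\kappa\omega^2s^2)^i}{i!}.
$$

For $s\le1$ we have $\kappa\omega^2s^2\le1/16$. Summing over $i\ge1$ and using $e^{1/16}-1<1/2$ gives (2). ∎

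### A.3 The Eigenvalue Bound in Theorem 1

In both chains, $W_{\rm tot}$ is block diagonal. Each block dominates the Gram matrix in $L^2[0,T]$ of at most $n$ functions $f_i(s)$ of the form (6) or (7). These have distinct orders of vanishing $d_i\le D:=2^n$, and

$$
|f_i^{(d_i)}(0)|\ge c\,\omega^D,\qquad c=\sin^4\omega T>0.
$$

The $h$-th $s$-derivative of $\gamma^1_{\ell j}$ is bounded by $(2\omega)^h$, and $\|A\|\le1/4$ on configurations. By the Leibniz rule, every derivative of $f_i$ is bounded by $2$ on the real line.

Let $g=\sum_ix_if_i$ with $\|x\|_2=1$. The matrix $(f_i^{(d_j)}(0))$ is triangular when the orders are sorted, and its norm is at most $2n$. Bounding its smallest singular value through its determinant shows that some Taylor coefficient of $g$ of order at most $D$ has modulus at least

$$
\theta=\frac1{D!}\left(\frac{c\,\omega^D}{2n}\right)^n=2^{-O(n2^n)}.
$$

Put $T'=\min(T,1)$. Expansion in Legendre polynomials gives a constant $C_T\geq1$ such that every coefficient of a polynomial $P$ of degree below $K$ has modulus at most $C_T^K\|P\|_{L^2[0,T']}$. For $K>D$, apply this to the Taylor polynomial of $g$, whose remainder on $[0,T']$ is at most $2n/K!$. We obtain

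$$
\|g\|_{L^2[0,T']}\ge C_T^{-K}\theta-\frac{2n}{K!}.
$$

Choose $K=O(n2^n)$ with $K>D$, $K\ge e^2C_T$ and $e^K\ge4n/\theta$. Then $K!\ge(eC_T)^K$, so the right side is at least $C_T^{-K}\theta/2$. Squaring gives the claim. ∎

## Appendix B. Proof of Proposition 4

We use the following form of the arithmetization in [15]. A quantified Boolean formula $\Phi$ determines multivariate integer polynomials $f_0,\dots,f_K$ with these properties.

- The number $K$, the number of variables, and a bound $D$ on the degree in each variable are polynomial in $|\Phi|$.
- The polynomial $f_0$ is the constant $0$ or $1$ giving the truth value of $\Phi$.
- The polynomial $f_K$ can be evaluated modulo a prime in polynomial time.
- For each $i\ge1$ there is a designated variable such that $f_{i-1}(\xi)$ is computable in polynomial time from $\xi$ and the two values of $f_i$ obtained by setting this variable to $0$ and to $1$.

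Depth-first recursion therefore evaluates every $f_i$ modulo a prime $P$ in space polynomial in $|\Phi|+\log P$.

Put $R=2M^2$. Choose a prime $P$, polynomially bounded in $|\Phi|+M$, with

$$
P>2R^2E,\qquad E=(D+1)\lceil\log_2P\rceil.
$$

For $i\ge1$ and a point $\xi$ over $\mathbb F_P$, let $g\in\mathbb F_P[x]$ be obtained from $f_i$ by leaving its designated variable free and fixing the others according to $\xi$. Let $\sigma\in\{0,1\}^E$ list the coefficients of $g$. It is computable in polynomial space by interpolation.

**Definition of $\beta$.** For $\lambda,a,a'\in\mathbb F_P$, define a hash function on bit strings by

$$
h(\tau)=1+\Big(\big(\big(a\textstyle\sum_j\tau_j\lambda^j+a'\big)\bmod P\big)\bmod M\Big).
$$

A query is a tuple $z=(\Phi,P,i,\xi,t,\lambda,a,a')$, and $\beta(z,M)=h(\sigma_1\cdots\sigma_t)$. On malformed queries, put $\beta=1$. The length and space bounds in the proposition hold.

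**A short list containing $g$.** For $t=1,\dots,E$, we maintain a list $\Lambda$ of at most $R$ strings that contains $\sigma_1\cdots\sigma_t$. Extending every string by one bit gives at most $2R$ candidates. While $|\Lambda|>R$, we shorten the list as follows.

Two distinct candidates give the same value of $\sum_j\tau_j\lambda^j$ for at most $E$ choices of $\lambda$. Since $P>2R^2E$, some $\lambda$ separates all candidates. For this $\lambda$ and uniformly random $a,a'$, their hash values are pairwise independent, and each element of $[M]$ has probability at least $1/(2M)$. By Chebyshev's inequality, a given element is missed with probability at most $2M/|\Lambda|<1/M$. Hence some triple $(\lambda,a,a')$ has $h(\Lambda)=[M]$.

Find such a triple by exhaustive search, query the oracle, and delete the candidates whose hash equals its answer. This deletes at least one candidate and never the true prefix. After stage $E$, discard invalid encodings. At most $R$ distinct polynomials remain, and one of them is $g$.

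**Identification of $g$.** Since $P>R^2D$, some $\zeta\in\mathbb F_P$ gives distinct values to all polynomials in the list. The value $g(\zeta)$ is a single value of $f_i$, which we compute recursively. It identifies $g$, and then $g(0)$ and $g(1)$ give $f_{i-1}(\xi)$.

Each level makes one recursive call, and $f_K$ is evaluated directly. Thus $f_0$ is computed in time polynomial in $|\Phi|+M$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper Bounds

We may assume that $1/\delta$ is an integer. Put $\eta=\delta/4$, $J=m/\eta$, and

$$
\Delta'=\{p\in\Delta:p_j\ge1/J\text{ for all }j\}.
$$

The integers $\lfloor(1-\eta)J\hat p_j\rfloor+1$ sum to at most $J$. Hence $\Delta'$ contains a grid point $p'\in J^{-1}\mathbb Z^m$ with $p'\ge(1-\eta)\hat p$.

On $\Delta'$ we have $W(p)\succeq2^{-B}J^{-1}I$. If symmetric matrices $\widehat W_j$ satisfy $\|\widehat W_j-W_j\|\le\varepsilon:=\eta2^{-B}/J$, then

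$$
(1-\eta)W(p)\preceq\widehat W(p)\preceq(1+\eta)W(p)\qquad(p\in\Delta').
$$

Any $p\in\Delta'$ for which $(\det\widehat W(p))^{1/r}$ is at least $1-\eta$ times the best grid value therefore has efficiency at least $(1-\eta)^3/(1+\eta)\ge1-\delta$.

For items 1 and 2, the ellipsoid method [18] finds such a point in polynomial time. Indeed, $\log\det\widehat W(p)$ is concave on $\Delta'$ and has partial derivatives of size $O(rJ)$. For item 3, we enumerate the grid in polynomial space.

It remains to compute the $\widehat W_j$. Since $\|H_0\|\le n$, it suffices to truncate each exponential in (1) at degree $K=O(n+\log(1/\varepsilon))$ and integrate exactly. The entries of $\widehat W_j$ are then explicit rational quadratic forms in the real and imaginary parts of

$$
\langle0^n|H_0^{a_1}O_\ell H_0^{a_2}H_jH_0^{a_3}|0^n\rangle,\qquad a_1,a_2,a_3\le K. \tag{8}
$$

*Item 1.* The sensitivity equals $-\mathrm i\langle0^n|[O_\ell(T),H_j(t)]|0^n\rangle$ in the Heisenberg picture. At fixed $T$, the Lieb–Robinson bound [6, 7] shows that deleting the drift terms at distance more than $d$ from both supports changes it by $O(e^{-cd})$, for a constant $c>0$. Take $d=O(\log(n/\varepsilon))$ for each pair $\ell,j$. The corresponding moments (8) then involve matrices of dimension polynomial in $n/\varepsilon$.

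*Item 2.* After clearing denominators, (8) is a sum over sequences of at most $3K+1$ intermediate basis states. Each summand is a Gaussian integer computable in polynomial time. Its real and imaginary parts are therefore differences of #P functions.

*Item 3.* All matrices and numbers have size exponential in the allowed space. Iterated sums, iterated matrix products, determinants and comparisons have uniform circuits of depth polylogarithmic in this size. Such circuits can be evaluated in space polynomial in their depth [19]. Thus the grid values can be compared in the stated space. ∎

### C.2 Lower Bounds

For binary $B$, use task 3 of Theorem 2 with $m=2$. By Theorem 1, the reduction can supply $B=O(n2^n)$.

For unary $B$, fix a rational $\gamma>0$ with $1/2+\gamma\le1-\delta$. We compute the number $C$ of satisfying assignments of a Boolean formula in $\mu$ variables. By adding a dummy variable, we may assume that $\mu$ is odd. We maintain integers $c_1\le C\le c_2$, initially $0$ and $2^\mu$, and proceed as follows while $c_1<c_2$.

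**Circuits.** We use the standard encoding of a signed count as an amplitude [20]. For $j=1,2$, define a diagonal sign operator on $\mu+1$ qubits. The string $(x,0)$ has sign $+1$ exactly when $x$ satisfies the formula. The string $(x,1)$ has sign $-1$ exactly when $x<c_j$ as an integer. Conjugation by Hadamard gates gives a circuit $U_j$ with

$$
g_j:=\langle0|U_j|0\rangle=2^{-\mu}(C-c_j).
$$

With ancillas, $U_j$ consists of polynomially many real rational gates on at most three adjacent qubits: pairs of Hadamards, $X$, $Z$, Toffoli and swap gates.

**The chain.** Give every cell one extra data qubit. A fixed machine reads the concatenated gate lists of $U_1$ and $U_2$ from its read-only tape. For each gate, it moves to the relevant cell and makes a stationary step labelled by that gate. It starts and halts in cell $1$ with a blank work tape, after an odd, polynomial number of steps.

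Use two disjoint copies of its state set. In copy $j$, tensor each step labelled by a gate of $U_j$ with that gate on the data qubits. All other steps, including any whose gate would extend beyond the chain, act trivially on the data. Define $H_0$ from these steps as in Section 3.2. It has constant range and annihilates $|0^n\rangle$ under the encoding of Theorem 1(b).

Choose the encoding so that, with zero data, the two halting configurations are $X_1|0^n\rangle$ and $X_2|0^n\rangle$, and the two starting configurations are $X_3|0^n\rangle$ and $X_4|0^n\rangle$. Take controls $X_1,X_2$ and the single observable $(X_3+X_4)/2$.

**The Gramians.** The two configuration trees are isomorphic. At each vertex, change the data basis by the product of the gates on its path to the root. This removes all gates from the Hamiltonian on that tree. Consequently $y_j=-g_j\,a(s)$, where $a$ is the function in Proposition 3 for the starting and halting configurations. Therefore

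$$
W_j=g_j^2\int_0^Ta(s)^2\,\mathrm ds.
$$

By (2), the integral is at least $2^{-\mathrm{poly}}$ in the length of the formula. Also $g_1^2+g_2^2\ge4^{-\mu}$. Hence Assumption 1 holds with a polynomially bounded $B$.

**Narrowing the interval.** Let $p$ have efficiency at least $1/2+\gamma$, and suppose that $p_1\ge1/2$. Then $g_1^2\ge\gamma g_2^2$, since otherwise $\operatorname{eff}(p)<\gamma p_1+p_2\le1/2+\gamma$. Thus $C-c_1\ge\gamma(c_2-C)$, and we may increase $c_1$ by $\lceil\gamma(c_2-c_1)/2\rceil$. If $p_1<1/2$, we decrease $c_2$ in the same way. After $O(\mu/\gamma)$ rounds, $c_1=c_2=C$. ∎
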